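# Ordered Weighted ℓ₁ Regularization Is Universal among Symmetric Convex Regularizers, under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares *ordered weighted* $\ell_1$ (OWL) regularization with all convex regularizers that are invariant under permutations and sign changes of the variables, such as ridge, the LASSO and the elastic net. We prove that, for every $n\times p$ design and every regularizer in this class, some non-random OWL weights reproduce the fitted values with mean squared discrepancy $O((\log p/n)^{2/3})$ at bounded signal-to-noise ratio. The best OWL risk is at most $1+\delta$ times the best risk in the class, plus $O_\delta((\log p/n)^{4/5})$. Nothing is assumed about the correlation of the variables, and both rates are optimal, including the logarithm. For Gaussian designs with arbitrary covariance, the weights can also be learned. At any fixed accuracy, validation over an explicit list of polynomially many OWL norms matches the out-of-sample error of an oracle that chooses the regularizer knowing both the data and the true signal.

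## 1 Introduction

### 1.1 Definitions, Problem Formulation, and Preview of Main Results

Let $\mathcal W$ be the set of $w\in\mathbb R^p$ with $w_1\ge\dots\ge w_p\ge0$ and $w_1>0$. The OWL norm with weights $w\in\mathcal W$ is
$$\Omega_w(x)=\sum_{i=1}^p w_i\,|x|_{[i]},$$
where $|x|_{[1]}\ge\dots\ge|x|_{[p]}$ are the sorted magnitudes of $x$.

Figueiredo and Nowak [10] studied this norm as a regularizer for strongly correlated variables. They showed that it ties the coefficients of similar columns, and bounded its error for Gaussian designs with general covariance. Their bound is smallest for the LASSO weights. It leaves open whether OWL can compete statistically with ridge, the elastic net, or some regularizer not yet proposed. We answer this for all symmetric convex regularizers at once.

Let $\mathcal F$ be the class of lower semicontinuous convex functions $f:\mathbb R^p\to[0,\infty]$ with $f(0)=0$ that are invariant under signed permutations of the coordinates. It includes all symmetric norms and all symmetric convex constraints. Given $A\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, consider
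$$\min_x\ \tfrac12\|y-Ax\|^2+f(x),\tag{1}$$
$$\min_x\ f(x)\quad\text{subject to}\quad \tfrac1n\|y-Ax\|^2\le\varepsilon^2.\tag{2}$$
All solutions $\hat x$ of (1) have the same fit $\mu_f=\mu_f(y)=A\hat x$. Suppose that
$$y=\theta+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2I_n),$$
where $\theta\in\mathbb R^n$ is arbitrary, for example $\theta=Ax^\star$. Put
$$R_f=\tfrac1n\mathbb E\|\mu_f-\theta\|^2,\qquad \Lambda=1+\frac{\|\theta\|^2}{n\sigma^2},\qquad L=\log(2p).$$
When $f=\Omega_w$ we write $\mu_w$ and $R_w$. The letters $K$ and $c$ denote positive absolute constants.

**Theorem 1.1 (Universality).** *Let $L\le n$, and let $A$ and $\theta$ be arbitrary.*

**(i)** *For every $f\in\mathcal F$ there is a non-random $w\in\mathcal W$ such that*
$$\tfrac1n\mathbb E\|\mu_w-\mu_f\|^2\le K\sigma^2\Lambda^{1/3}(L/n)^{2/3}.$$

**(ii)** *For every $\delta\in(0,1]$,*
$$\inf_{w\in\mathcal W}R_w\le(1+\delta)\inf_{f\in\mathcal F}R_f+K\delta^{-7/5}\sigma^2\Lambda^{1/5}(L/n)^{4/5}.$$

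The columns of $A$ may have any norms and correlations, and $p$ may be nearly exponential in $n$. Neither rate can be improved.

**Theorem 1.2 (Optimality).** *For every $T\ge1$ there is $c_T>0$ such that the following hold whenever $n\le p$ and $L\le c_Tn$.*

**(i)** *There are $A$ and $\theta=Ax^\star$, with $\Lambda\le2$, for which the ridge penalty $f=\frac12\|\cdot\|^2$ satisfies*
$$\inf_{w}\tfrac1n\mathbb E\|\mu_w-\mu_f\|^2\ge c\,\sigma^2(L/n)^{2/3}.$$

**(ii)** *There are $A$ and $\theta=Ax^\star$, with $\Lambda\le2$, and $f\in\mathcal F$, for which*
$$\inf_wR_w\ge T\,R_f+c_T\,\sigma^2(L/n)^{4/5}.$$

The weights in Theorem 1.1 depend on the signal, as does the best $f$. Our third result chooses them from data, under the design model of [10]. Let $A=BC$, where $B$ is $n\times q$ with i.i.d. $\mathcal N(0,1)$ entries and $C$ is any $q\times p$ matrix. Let $y=Ax^\star+\nu$, with $\nu$ independent of $B$. In this model put $\Lambda=1+\|Cx^\star\|^2/\sigma^2$, and measure the error by
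$$e(x)=\|C(x-x^\star)\|.$$
Its square is the excess prediction error on a new observation.

Let $\mathcal E$ consist of $0$ and of every $\hat x$ that, for some $f\in\mathcal F$,

- solves (1) without being an unregularized least squares solution, or
- solves (2) for some $\varepsilon\ge0$, with $0<f(\hat x)<\infty$.

The provisos ask only that the regularizer be active. Without them, $f=0$ would admit every feasible point of (2). Define
$$e_{\rm or}=\inf_{\hat x\in\mathcal E}e(\hat x).$$
This is the error of an oracle that chooses the regularizer and its tuning after seeing $A$, $y$ and $x^\star$.

**Theorem 1.3 (Learning the weights).** *Let $1/\kappa\ge16$ be an integer, let $\kappa\le\delta\le1$, and let $n\ge K\kappa^{-3}L$. There is an explicit procedure that solves at most $(2p)^{K/\kappa}$ instances of (2) with OWL norms and selects one solution $\tilde x$ using $\lceil\delta n\rceil$ further measurements. It requires no knowledge of $C$, $x^\star$ or $\sigma$. With probability at least $1-e^{-c\kappa^2n}$,*
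$$e(\tilde x)\le(1+\delta)\,e_{\rm or}+K\sigma\Lambda^{3/2}\,\kappa/\delta .$$

For fixed $\kappa$ there are polynomially many convex programs, and the only condition on the sample size is $n\gtrsim\log p$. The smallest permitted $\kappa$ has order $(L/n)^{1/3}$.

### 1.2 Related Work

The OWL norm generalizes the OSCAR penalty of Bondell and Reich [4]. It was introduced by Bogdan *et al.* [3], under the name SLOPE, and by Zeng and Figueiredo (see [19]). Its minimax optimality over sparse vectors was proved by Su and Candès [15] for independent Gaussian designs, and by Bellec, Lecué and Tsybakov [1] under restricted eigenvalue conditions. Su and Candès asked how to choose the weights under a general covariance. Zhang and Bu [20] proposed numerical searches for good weights.

Closest to this paper are two results for uncorrelated variables. For i.i.d. Gaussian designs with $n$ proportional to $p$, Hu and Lu [11] showed that OWL asymptotically realizes every odd, non-decreasing, 1-Lipschitz scalar denoiser. They derived optimal weights for a known signal distribution. Celentano [6] showed that symmetric penalties behave like separable ones in the sequence model and under i.i.d. Gaussian designs. Together, these works point to the universality of OWL for independent variables.

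Celentano and Montanari [7] proved lower bounds for symmetric convex penalties under i.i.d. designs. Tan, Yang and Rush [16] treat separable penalties under rotationally invariant designs. All these analyses reduce regression to a scalar problem, and no such reduction is available for a general design. We note that [6, 7] require only permutation invariance, whereas we also require sign invariance. Penalties built on a specified grouping or graph, as in [12], lie outside $\mathcal F$. The large-noise comparison in [18], where ridge beats SLOPE, places restrictions on the weights that we do not impose.

Theorem 1.1 does not come from approximating $f$ itself. A single OWL norm approximates a symmetric norm within a factor $O(\log p)$ [14], and even the Euclidean norm requires a factor of order $\sqrt{\log p}$.

Several ingredients have antecedents. Chakrabarty and Swamy [8] represent symmetric norms as maxima of OWL norms and discretize the weights. The exponent in our Lemma 2.2 is that of Bronshtein's entropy bound for convex functions [5]. Concentration through the Lipschitz property of the fit is used by Bellec and Tsybakov [2]. The link between degrees of freedom and distinct magnitudes appears in Minami [13]. Section 4 uses localized Gaussian widths, in the spirit of Chatterjee [9], and the convex form of Gordon's comparison theorem [17].

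### Notation

The Euclidean and operator norms are both written $\|\cdot\|$. The vector of sorted magnitudes of $x$ is $|x|_\downarrow$, and $a_+=\max(a,0)$. The constants $K$ and $c$ may change from line to line.

## 2 Universality for Arbitrary Designs

### 2.1 Introduction

For each fixed $y$, a solution of (1) also solves an OWL problem whose weights depend on $y$. The task is to remove this dependence. Without assumptions on $A$, those weights need not concentrate. We show instead that there are few essentially different OWL norms, and that the distance from $\mu_f$ to each of their fits concentrates.

We first record some basic facts. A nonzero $f\in\mathcal F$ is coercive, by symmetry and convexity, so (1) always has a solution. Solutions are characterized by $A^T(y-A\hat x)\in\partial f(\hat x)$. Monotonicity of $\partial f$ then gives
$$\|\mu_f(y)-\mu_f(y')\|^2\le\langle y-y',\,\mu_f(y)-\mu_f(y')\rangle .\tag{3}$$
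Thus $\mu_f$ is well defined, monotone and 1-Lipschitz.

### 2.2 Main Result and Corollaries

**Theorem 2.1.** *For all $A$, $\theta$ and $f\in\mathcal F$ we have $R_f\le\sigma^2\Lambda$. For every $\kappa\in(0,1]$ there is a non-random $w\in\mathcal W$ such that*
$$\tfrac1n\mathbb E\|\mu_w-\mu_f\|^2\le K\left(\kappa^2\sigma\sqrt{\Lambda R_f}+\sigma^2\,\frac{L/\kappa+\log(n\Lambda)}{n}\right).\tag{4}$$

*Proof (Theorem 1.1).* For (i), take $\kappa^3=L/(n\Lambda)$ and use $R_f\le\sigma^2\Lambda$. For (ii), take $\kappa^5=\delta^2L/(n\Lambda)$. In both cases $\log(n\Lambda)\le5(n\Lambda)^{1/5}\le KL/\kappa$, and (i) follows.

For (ii), combine (4) with $R_w\le(1+\delta/2)R_f+\frac{3}{\delta n}\mathbb E\|\mu_w-\mu_f\|^2$ and the arithmetic-geometric mean inequality. This gives
$$R_w\le(1+\delta)R_f+K\sigma^2\left(\frac{\kappa^4\Lambda}{\delta^3}+\frac{L}{\delta\kappa n}\right).$$
Both terms in parentheses equal $\delta^{-7/5}\Lambda^{1/5}(L/n)^{4/5}$. ∎

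**Corollary 2.1.** *Along any sequence of problems with bounded $\Lambda$ and $L=o(n)$, we have $\inf_wR_w-\inf_fR_f=o(\sigma^2)$. If also $\inf_fR_f\gg\sigma^2(L/n)^{4/5}$, the ratio of the two infima tends to one.*

This follows by letting $\delta$ tend to zero slowly. Up to the remainder, a risk bound for any symmetric convex regularizer therefore holds for some OWL norm, and a lower bound for all OWL norms holds for all of $\mathcal F$.

### 2.3 Three Lemmas on the OWL Norm

**Lemma 2.1.** *Let $f\in\mathcal F$, $v\in\partial f(x)$ and $w=|v|_\downarrow$. Then $\langle v,x\rangle=\Omega_w(x)$ and $v\in\partial\Omega_w(x)$.*

*Proof.* For every signed permutation $\Pi$ we have $f(x)=f(\Pi x)\ge f(x)+\langle v,\Pi x-x\rangle$. Hence $\langle v,x\rangle=\max_\Pi\langle v,\Pi x\rangle=\Omega_w(x)$. The rearrangement inequality gives $\langle v,z\rangle\le\Omega_w(z)$ for all $z$, which proves the second claim. ∎

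The next lemma achieves accuracy $\kappa^2$ with entropy of order only $L/\kappa$. This determines both exponents in Theorem 1.1.

**Lemma 2.2.** *For $\kappa\in(0,1]$ there is an explicit set $\mathcal W_\kappa\subset\mathcal W$, with $\log|\mathcal W_\kappa|\le KL/\kappa$, such that every $w\in\mathcal W$ admits $w'\in\mathcal W_\kappa$ and $\lambda>0$ with*
$$\Omega_w\le\lambda\Omega_{w'}\le(1+\kappa^2)\,\Omega_w .$$

*Proof.* Let $W(k)=w_1+\dots+w_k$. With $|x|_{[p+1]}=0$, summation by parts gives
$$\Omega_w(x)=\sum_kW(k)\,\big(|x|_{[k]}-|x|_{[k+1]}\big).$$
It therefore suffices to approximate $W$ multiplicatively.

*The list.* Put $\eta=\kappa/2$ and $I=[-1,\log p+1]$. Call an integer sequence $(z_j)$, indexed by the integers $j$ with $j\eta\in I$, *admissible* if
$$z_0=0,\qquad|z_{j+1}-z_j|\le5/\eta,\qquad z_{j+1}-2z_j+z_{j-1}\ge-4 .$$
It is determined by the $N\le(\log p+2)/\eta$ integers $z_{j+1}-z_j+4j$. These are non-decreasing and lie in a fixed interval of length $10/\eta+4N$. So there are at most $2^{5N+10/\eta}$ admissible sequences.

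For each admissible sequence, put $U(0)=0$ and
$$U(k)=\exp\,\min_j\{\eta^2z_j+(j\eta-\log k)^2\},\qquad1\le k\le p .$$
Let $W'$ be the least non-decreasing concave majorant of $U$ on $\{0,\dots,p\}$. Its increments form a vector $w'\in\mathcal W$. These vectors make up $\mathcal W_\kappa$.

*Encoding $w$.* Fix $k$ and let $a=kw_k/W(k)\in[0,1]$. Concavity gives $W(k')\le W(k)(1-a+ak'/k)$. Writing $\xi=\log(k'/k)$ and using Hoeffding's lemma for a Bernoulli variable,
$$\log W(k')-\log W(k)\le\log(1-a+ae^{\xi})\le\min\{|\xi|,\ a\xi+\xi^2/8\}.\tag{5}$$
Define
$$\phi(s)=\max_{1\le k\le p}\{\log W(k)-(s-\log k)^2\},$$
and rescale $w$ so that $\phi(0)=0$. The function $\phi(s)+s^2$ is convex.

Every $s\in I$ is within distance $1$ of some $\log k$. By (5), a maximizer $k'$ in $\phi(s)$ therefore satisfies $(s-\log k')^2\le2+|s-\log k'|$, so $|s-\log k'|\le2$. Hence $\phi$ is 4-Lipschitz on $I$. It follows that $z_j=\lceil\phi(j\eta)/\eta^2\rceil$ is admissible.

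*Accuracy.* For this sequence, $U\ge W$ by the definition of $\phi$. Conversely, (5) gives
$$\phi(s)+(s-\log k)^2\le\log W(k)+\max_\xi\Big\{\big(a+2(s-\log k)\big)\xi-\tfrac78\xi^2\Big\}.$$
Take $s=j\eta\in I$ within $\eta/2$ of $\log k-a/2$. The maximum is then at most $2\eta^2/7$, so $U\le e^{2\eta^2}W$. Since $e^{2\eta^2}W$ is non-decreasing and concave,
$$W\le W'\le e^{\kappa^2/2}W\le(1+\kappa^2)W.\qquad∎$$

The last inequality has slack, so the weights in $\mathcal W_\kappa$ may be perturbed to be strictly decreasing. They then also tie the coefficients of identical columns, as shown in [10].

**Lemma 2.3.** *Fix $y$, and let $w,w'\in\mathcal W$.*

**(a)** *If $\Omega_w\le\Omega_{w'}\le(1+\kappa^2)\Omega_w$, then $\|\mu_w-\mu_{w'}\|^2\le\kappa^2\langle y-\mu_w,\mu_w\rangle$.*

**(b)** *If $0<\lambda<\lambda'$, then $\|\mu_{\lambda w}-\mu_{\lambda'w}\|^2\le\|y-\mu_{\lambda'w}\|^2-\|y-\mu_{\lambda w}\|^2$.*

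**(c)** *As $\lambda\downarrow0$, $\mu_{\lambda w}$ tends to the least squares fit.*

*Proof.* Let $x,x'$ solve (1) with penalties $\Omega,\Omega'$, and let $\mu,\mu'$ be their fits. The optimality conditions give
$$\langle y-\mu,\mu'-\mu\rangle\le\Omega(x')-\Omega(x),\qquad\langle y-\mu',\mu-\mu'\rangle\le\Omega'(x)-\Omega'(x').$$
Adding them,
$$\|\mu-\mu'\|^2\le(\Omega'-\Omega)(x)-(\Omega'-\Omega)(x').\tag{6}$$
For a norm $\Omega$ we have $\Omega(x)=\langle y-\mu,\mu\rangle$, so (6) gives (a). Taking $\Omega=0$ gives (c).

In case (b), (6) shows that $\Omega_w(x')\le\Omega_w(x)$. Hence $\langle y-\mu,\mu'-\mu\rangle\le0$, and expanding $\|y-\mu'\|^2$ proves the claim. ∎

### 2.4 Proof of Theorem 2.1

By rescaling, assume $\sigma=1$. Let $P=\mathbb E\langle y-\mu_f,\mu_f\rangle$, which is non-negative by Lemma 2.1. Since $\mathbb E\|\nu-\theta\|^2=n\Lambda$,
$$P+nR_f=\mathbb E\langle\mu_f-\theta,\nu-\theta\rangle\le n\sqrt{\Lambda R_f}.$$
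Therefore $R_f\le\Lambda$ and $P\le n\sqrt{\Lambda R_f}$.

*Discretizing the scale.* Fix $w\in\mathcal W_\kappa$. By Lemma 2.3(b), the function $\lambda\mapsto\mathbb E\|y-\mu_{\lambda w}\|^2$ is non-decreasing. Its values lie in $[0,n\Lambda]$. Partition $(0,\infty)$ into intervals $I$ according to the integer part of this function, and call each pair $\gamma=(w,I)$ a *cell*. The number of cells is $M\le(n\Lambda+1)|\mathcal W_\kappa|$. By Lemma 2.3(b) and monotone convergence,
$$\mathbb E\sup_{\lambda,\lambda'\in I}\|\mu_{\lambda w}-\mu_{\lambda'w}\|^2\le1.\tag{7}$$

*Some cell is close for each $y$.* Put
$$X_\gamma(y)=\inf_{\lambda\in I}\|\mu_{\lambda w}(y)-\mu_f(y)\|,\qquad v=A^T(y-\mu_f(y)).$$
If $v\ne0$, Lemma 2.1 shows that $\mu_f(y)$ is the OWL fit with weights $|v|_\downarrow$. Lemmas 2.2 and 2.3(a) then give
$$\min_\gamma X_\gamma(y)^2\le\kappa^2\langle y-\mu_f,\mu_f\rangle .$$
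If $v=0$, the left side vanishes by Lemma 2.3(c). Hence $\mathbb E\min_\gamma X_\gamma\le\kappa\sqrt P$.

*One cell is close on average.* By (3), each $X_\gamma$ is 2-Lipschitz. Gaussian concentration gives $\operatorname{Var}X_\gamma\le4$ and
$$\min_\gamma\mathbb EX_\gamma\le\mathbb E\min_\gamma X_\gamma+\mathbb E\max_\gamma(\mathbb EX_\gamma-X_\gamma)\le\kappa\sqrt P+2\sqrt{2\log M}.$$
Choose a cell $(w,I)$ attaining the minimum on the left, and any $\lambda\in I$. These choices are non-random. By (7),
$$\big(\mathbb E\|\mu_{\lambda w}-\mu_f\|^2\big)^{1/2}\le\kappa\sqrt P+2\sqrt{2\log M}+3 .$$
Squaring, and inserting the bounds on $P$ and $M$, proves (4). ∎

## 3 Optimality of the Rates

### 3.1 Introduction

OWL spends a full degree of freedom on each distinct nonzero magnitude in its solution. Other symmetric regularizers can spend less. To exploit this, we construct signals of small energy with many well separated magnitudes. Replicating columns at about $\log p$ different scales produces the logarithmic factors. Throughout this section $\sigma=1$.

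### 3.2 Designs with Replicated Columns

Let $J=\lfloor\frac12\log_{16}p\rfloor$. If $c_T$ is small, the hypotheses of Theorem 1.2 force $p$ to be large, so $J\ge1$ and $cL\le J\le L$. Let $k\le n^{1/3}$ be a positive integer, to be chosen, and put $d=Jk$.

Enumerate the pairs $(j,i)$, with $0\le j<J$ and $1\le i\le k$, lexicographically as $l=1,\dots,d$. Let $G_1,\dots,G_d$ be consecutive blocks of indices, starting at $1$, with $|G_l|=16^{j(l)}$. They use at most $k16^J\le p$ indices.

Let $Q$ be the $d\times p$ matrix whose $l$-th row is $4^{-j(l)}$ times the indicator of $G_l$. Then $QQ^T=I_d$. The map $Q^TQ$ averages within blocks and sets the other coordinates to zero, so it increases no OWL norm.

Put $\zeta^\circ_l=2(2k+1-i(l))\in[2k+2,4k]$. The vector $Q^T\zeta^\circ$ is non-negative and non-increasing. Moreover, the $d$ open intervals
$$4^{-j(l)}\,(\zeta^\circ_l-1,\ \zeta^\circ_l+1)\tag{8}$$
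are disjoint subsets of $(0,\infty)$.

**Lemma 3.1.** *Let $A=DQ$, where $D$ is an invertible $d\times d$ matrix, and let $y=\theta+\nu$ with $\nu\sim\mathcal N(0,I_d)$. For every $w\in\mathcal W$,*
$$\mathbb E\langle\nu,\mu_w\rangle+\mathbb E\|D^{-1}\mu_w-\zeta^\circ\|^2\ge d .$$

*Proof.* Put $\hat\zeta=D^{-1}\mu_w(y)$. Applying $Q^TQ$ to any solution of (1) shows that $\hat x=Q^T\hat\zeta$ is a solution. At most $\|\hat\zeta-\zeta^\circ\|^2$ indices satisfy $|\hat\zeta_l-\zeta_l^\circ|\ge1$. By (8), $\hat x$ thus has at least $d-\|\hat\zeta-\zeta^\circ\|^2$ distinct nonzero magnitudes.

For each such magnitude, form the vector equal to $\operatorname{sign}(\hat x)$ where that magnitude occurs and to zero elsewhere. Let $\mathcal U$ be the span of these vectors. It lies in the range of $Q^T$, on which $A$ is injective.

For small $u\in\mathcal U$, the norm $\Omega_w$ is affine on $[\hat x-u,\hat x+u]$. Each subgradient at $\hat x$ is then a subgradient at $\hat x+u$, so
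$$\mu_w(y+Au)=\mu_w(y)+Au .$$
Wherever the Jacobian of $\mu_w$ exists, it is therefore the identity on $A\mathcal U$. Its quadratic form is non-negative by (3), so its trace is at least $\dim\mathcal U$. Stein's identity $\mathbb E\langle\nu,\mu_w\rangle=\mathbb E\operatorname{div}\mu_w$ completes the proof. ∎

### 3.3 Proof of Theorem 1.2

In both parts $d\le n$. We append $n-d$ zero rows to $A$, which changes neither the solutions nor the total squared errors.

**(i)** Take $D=I_d$, $x^\star=2Q^T\zeta^\circ$ and $k=\lfloor(n/(64J))^{1/3}\rfloor$. Then $\|\theta\|^2\le64Jk^3\le n$. Since $QQ^T=I_d$, the ridge fit is $\mu_f=y/2=\zeta^\circ+\nu/2$.

Write $\mathbb E\|\mu_w-\mu_f\|^2=a^2d$ with $a\ge0$. Lemma 3.1 and the Cauchy–Schwarz inequality give
$$(\tfrac12+a)+(\tfrac12+a)^2\ge1,$$
so $a\ge1/10$. The claim follows because $d\ge c\,n^{1/3}L^{2/3}$.

**(ii)** Let $M=144T$ and $k=\lfloor(n/(144M^2J))^{1/5}\rfloor$. For small $c_T$ we have $k\ge M$. Let $b=d^{-1/2}(1,\dots,1)^T$, and define
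$$(S\zeta)_l=\sum_{l'\le l}4^{j(l')-j(l)}\zeta_{l'},\qquad\Gamma=I_d+Mbb^T,\qquad D=\Gamma S,\qquad x^\star=Q^T\zeta^\circ .$$
The matrix $S^{-1}$ is bidiagonal with entries bounded by one, so $\|D^{-1}\|\le2$. Also $0\le(S\zeta^\circ)_l\le6k^2$, so $\|\theta\|^2\le144M^2Jk^5\le n$.

Write $nR_w=a^2d$. Lemma 3.1 gives $a+4a^2\ge1$. Hence $nR_w\ge d/8$ for every $w$.

Let $f$ be zero on the convex hull of the signed permutations of $x^\star$, and infinite elsewhere. For a solution $\hat x$ of (1), we have $\mu_f-\theta=\Gamma\Delta$ with $\Delta=SQ(\hat x-x^\star)$. Each coordinate of $SQx$ is a positive multiple of an initial partial sum of $x$, and $x^\star$ maximizes all these sums over the hull. Therefore $\Delta\le0$ coordinatewise. It follows that
$$\|\Delta\|_1=\sqrt d\,|b^T\Delta|,\qquad M|b^T\Delta|\le\|\Gamma\Delta\|,\qquad\|\Delta\|\le\|\Gamma\Delta\| .$$
The fit $\mu_f$ is the projection of $y$ onto a convex set containing $\theta$. Thus
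$$\|\Gamma\Delta\|^2\le\langle\nu,\Gamma\Delta\rangle\le\sqrt M\,\|\Delta\|_1+\big\|(|\nu|-\sqrt M)_+\big\|\,\|\Delta\|+M|b^T\nu|\,|b^T\Delta|,$$
and so
$$\|\Gamma\Delta\|\le\sqrt{d/M}+\big\|(|\nu|-\sqrt M)_+\big\|+|b^T\nu| .$$
Using $(|\nu_l|-\sqrt M)_+\le\nu_l^2/(4\sqrt M)$ and $d\ge M$, we obtain $nR_f\le3(2d/M+1)\le9d/M$. Consequently
$$n(R_w-TR_f)\ge d/16\ge c_T\,n^{1/5}L^{4/5}.\qquad∎$$

## 4 Gaussian Designs with Arbitrary Covariance

### 4.1 Introduction

When $p>n$, two estimators with the same fitted values may predict very differently on new data. The out-of-sample error therefore needs a separate argument.

Consider $m$ measurements $y=BCx^\star+\nu$, where $n\le m\le2n$ and $B$ is an $m\times q$ standard Gaussian matrix. The noise $\nu$ is now any fixed vector with $\|\nu\|^2=m\sigma^2$, and $\sigma=0$ is allowed. We choose units so that
$$\sigma^2+\|Cx^\star\|^2=1.\tag{9}$$
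Write $r(x)=\|y-Ax\|/\sqrt m$. With probability at least $1-e^{-cm}$ we have $r(0)\le2$. The set $\mathcal E$ and the error $e_{\rm or}$ always refer to $m=n$.

### 4.2 Main Result and Corollaries

**Theorem 4.1.** *Let $1/\kappa\ge16$ be an integer, and let $n\ge K\kappa^{-3}L$. There are non-random $\beta^\star\in[\kappa,1]$, $w\in\mathcal W_\kappa$ and tolerances $\varepsilon_m\ge0$ for which each statement below holds with probability at least $1-e^{-c\kappa^2n}$.*

**(i)** *The oracle error satisfies $e_{\rm or}\ge\beta^\star-\kappa$.*

**(ii)** *Given $m\in[n,2n]$, problem (2) with $m$ measurements and $f=\Omega_w$ is feasible for all $\varepsilon\in[\varepsilon_m,\varepsilon_m+\kappa^2]$, and all its solutions $\tilde x$ satisfy*
$$e(\tilde x)\le\beta^\star+\begin{cases}K\big(\sqrt{\kappa\beta^\star}/\sigma+\kappa/\sigma^2\big)&\text{if }m=n\text{ and }\sigma>0,\\[2pt] K\kappa\,n/(m-n)&\text{if }m>n.\end{cases}$$

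For $m=n$ we have $\tilde x\in\mathcal E$, so the theorem locates $e_{\rm or}$ near the non-random number $\beta^\star$. The case $m>n$ gives a comparison in terms of the number of measurements, uniformly in the noise level.

**Corollary 4.1.** *Under the same assumptions, let $\delta\in(0,1]$. With probability at least $1-2e^{-c\kappa^2n}$, a non-random OWL program with $\lceil(1+\delta)n\rceil$ measurements has error at most $e_{\rm or}+K\kappa/\delta$.*

We now describe the procedure of Theorem 1.3. Using the first $n$ measurements, solve (2) with $f=\Omega_w$ for every $w\in\mathcal W_\kappa$ and every feasible tolerance in
$$\{\,j\kappa^2r(0)/2:\ j=0,1,\dots,2/\kappa^2\,\}.$$
Return the candidate with the least squared residual on the $n_0=\lceil\delta n\rceil$ further measurements. Lemma 2.2 bounds the number of programs.

*Proof (Theorem 1.3).* Condition on the training noise $\nu$ and the validation noise $\nu_0$. Outside an event of probability $Ke^{-cn_0}$, both mean squares are within a factor of two of the noise variance. Redefining $\sigma^2=\|\nu\|^2/n$ thus changes the claimed bound by a constant factor only. The procedure is scale equivariant, so we may assume (9). Then $\|\nu_0\|\le2\sqrt{n_0}$.

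When $r(0)\le2$, the tolerances are spaced at most $\kappa^2$ apart. If $\varepsilon_n\le r(0)$, one of them lies in $[\varepsilon_n,\varepsilon_n+\kappa^2]$. Otherwise the solution at $\varepsilon_n$ is $0$, which is always a candidate. By Theorem 4.1, the least error $e_0$ among the candidates satisfies
$$e_0\le(1+\delta)e_{\rm or}+K\kappa/(\delta\sigma^2),\qquad e_0\le1 .$$

Let $\vartheta=\kappa/\sqrt\delta\le1/4$, so that $\vartheta^2n_0\ge\kappa^2n$. Condition on the training data, and let $B_0$ be the Gaussian factor of the validation design. Gaussian and chi-square tail bounds, with a union bound, show that all candidates $x$ satisfy
$$\left|\frac{\|\nu_0-B_0C(x-x^\star)\|^2-\|\nu_0\|^2}{n_0}-e(x)^2\right|\le\vartheta e(x)^2+4\vartheta e(x)$$
with probability at least $1-e^{-c\kappa^2n}$. The error $e_1$ of the selected candidate therefore obeys
$$(1-\vartheta)(e_1^2-e_0^2)\le2\vartheta e_0^2+4\vartheta(e_0+e_1)\le6\vartheta(e_0+e_1).$$
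Thus $e_1\le e_0+8\vartheta$. Undoing the normalization (9) gives the theorem. ∎

### 4.3 Proof of Theorem 4.1

#### 4.3.1 Uniform Bounds on the Residual

Let $g\sim\mathcal N(0,I_q)$. For a compact $S\subset\mathbb R^q$, let $h(S)=\mathbb E\max_{u\in S}\langle g,u\rangle$ be its Gaussian width, with $h(\emptyset)=-\infty$. For $w\in\mathcal W_\kappa$, which we suppress in the notation, define
$$S(t,\beta)=\{C(x-x^\star):\ \Omega_w(x)\le t,\ e(x)\le\beta\},\qquad h(t,\beta)=h(S(t,\beta)),$$
$$\alpha(\beta)=\sqrt{\sigma^2+\beta^2},\qquad F_m(t,\beta)=\alpha(\beta)-\frac{h(t,\beta)}{\sqrt m},\qquad\tau(\beta)=\frac{\kappa\beta}{\alpha(\beta)} .$$
The sets $S(t,\beta)$ are compact and convex. For $\kappa\le\beta\le\beta'\le4$, we will repeatedly use
$$\kappa^2\le\kappa\beta\le5\tau(\beta),\qquad\alpha(\beta)-\alpha(\beta-\kappa)\le\tau(\beta)\le\kappa,\qquad\tau(\beta)\le\tau(\beta')\le\frac{\beta'}{\beta}\tau(\beta).$$
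Let $\mathcal G=\{\kappa,2\kappa,\dots,4\}$.

**Lemma 4.1.** *With probability at least $1-e^{-c\kappa^2n}$, the following hold for all $w\in\mathcal W_\kappa$, $\beta\in\mathcal G$ and $t\ge0$ with $S(t,\beta)\neq\emptyset$.*

**(a)** *If $\Omega_w(x)\le t$ and $\beta-\kappa\le e(x)\le\beta$, then $r(x)\ge F_m(t,\beta)-26\tau(\beta)$.*

**(b)** *Some $x$ with $\Omega_w(x)\le t$ and $e(x)\le\beta$ has $r(x)\le\big(F_m(t,\beta)+26\tau(\beta)\big)_+$.*

*Proof.* We use the following case of the Gaussian min-max theorem [17, Theorem 3], obtained by taking the inner maximum over the unit ball. Let $S$ be nonempty and compact, let $g'\sim\mathcal N(0,I_m)$ be independent of $g$, and put
$$\Phi=\min_{u\in S}\|\nu-Bu\|,\qquad\varphi=\min_{u\in S}\Big(\big\|\nu+\|u\|g'\big\|-\langle g,u\rangle\Big)_+ .$$
Then $\mathbb P(\Phi<a)\le2\mathbb P(\varphi<a)$ for all $a$. If $S$ is convex, then also $\mathbb P(\Phi>a)\le2\mathbb P(\varphi>a)$.

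Suppose $S$ lies in the centered ball of radius $\beta$. With probability at least $1-6e^{-c\kappa^2m}$,
$$\big|\|g'\|^2-m\big|\le\kappa m,\qquad|\langle\nu,g'\rangle|\le\kappa\sigma m,\qquad\Big|\max_{u\in S}\langle g,u\rangle-h(S)\Big|\le\kappa\beta\sqrt m .$$
The first two bounds imply $\big|\|\nu+sg'\|/\sqrt m-\alpha(s)\big|\le3\kappa s$ for all $s\ge0$. Hence each of the following fails with probability at most $12e^{-c\kappa^2m}$:
$$\Phi/\sqrt m\ge\alpha(\beta-\kappa)-h(S)/\sqrt m-4\kappa\beta\qquad\text{if }\|u\|\ge\beta-\kappa\text{ on }S,\tag{10}$$
$$\Phi/\sqrt m\le\big(\alpha(\beta)-h(S)/\sqrt m+4\kappa\beta\big)_+\qquad\text{if }S\text{ is convex}.\tag{11}$$

To obtain uniformity in $t$, fix $w$ and $\beta$. For each level $\ell\in\{0,\kappa^2,2\kappa^2,\dots,6\}$ let
$$t_\ell=\inf\{t\ge0:\ h(t,\beta)\ge\ell\sqrt m\}.$$
If $t_\ell<\infty$, compactness gives $S(t_\ell,\beta)=\bigcap_{t>t_\ell}S(t,\beta)$, and this set has width at least $\ell\sqrt m$. Apply (11) to it. The closure of $\bigcup_{t<t_\ell}S(t,\beta)$ has width at most $\ell\sqrt m$. Apply (10) to its intersection with $\{\|u\|\ge\beta-\kappa\}$, when this is nonempty. In total there are at most $K\kappa^{-3}|\mathcal W_\kappa|\le e^{KL/\kappa}$ sets, so the assumption on $n$ permits a union bound.

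Given $t$, let $\ell$ be the largest level not exceeding $h(t,\beta)/\sqrt m$. Then $t\ge t_\ell$. If $\ell=6$, then (a) is trivial and (11) provides a point with zero residual. Otherwise
$$\ell\le h(t,\beta)/\sqrt m<\ell+\kappa^2\qquad\text{and}\qquad t<t_{\ell+\kappa^2}.$$
Now (10) gives (a) and (11) gives (b), because $\tau(\beta)+\kappa^2+4\kappa\beta\le26\tau(\beta)$. ∎

#### 4.3.2 A Lower Bound for the Oracle

**Lemma 4.2.** *For every nonzero $\hat x\in\mathcal E$ there is $w\in\mathcal W_\kappa$ such that*
$$\Omega_w(x)\le(1-\kappa^2)\,\Omega_w(\hat x)\quad\Longrightarrow\quad r(x)>r(\hat x).$$

*Proof.* We first find $w^\circ\in\mathcal W$ such that $\hat x$ minimizes $\Omega_{w^\circ}$ over the convex set $Z=\{x:r(x)\le r(\hat x)\}$. If $\hat x$ comes from (1), apply Lemma 2.1 to $v=A^T(y-A\hat x)\ne0$.

If $\hat x$ comes from (2), let $H$ be the convex hull of its signed permutations. This is a convex body with $0$ in its interior. Since $f(0)=0<f(\hat x)<\infty$, we have $f<f(\hat x)$ on that interior, which is therefore disjoint from $Z$. Take a separating vector $v\neq0$ and put $w^\circ=|v|_\downarrow$. For all $x\in Z$,
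$$\Omega_{w^\circ}(\hat x)=\max_{z\in H}\langle v,z\rangle\le\langle v,x\rangle\le\Omega_{w^\circ}(x).$$

Finally, let $w\in\mathcal W_\kappa$ approximate $w^\circ$ as in Lemma 2.2. The hypothesis on $x$ gives $\Omega_{w^\circ}(x)\le(1-\kappa^4)\Omega_{w^\circ}(\hat x)$, so $x\notin Z$. ∎

Call a triple $(w,t,\hat\beta)\in\mathcal W_\kappa\times[0,\infty)\times\mathcal G$ *balanced* if $\hat\beta\le1$, $S(t,\hat\beta)\ne\emptyset$, and
$$F_n(t,\beta)\ge F_n(t,\hat\beta)_+-160\,\tau(\beta)\qquad\text{for all }\beta\in[\hat\beta,3].\tag{12}$$
This property is non-random. If $e(0)\le\hat\beta\le1$, then $(w,0,\hat\beta)$ is balanced, since $F_n(0,\cdot)=\alpha$ on $[\hat\beta,3]$. Define $\beta^\star$ as the least $\hat\beta$ occurring in a balanced triple.

*Proof (Theorem 4.1(i)).* Work on the event of Lemma 4.1 with $m=n$. Let $\hat x\in\mathcal E$. Since $\beta^\star\le1$, we may assume $e(\hat x)\le1$. Choose $\hat\beta\in\mathcal G$ with $\hat\beta-\kappa\le e(\hat x)\le\hat\beta\le1$. It suffices to show that $\hat\beta$ occurs in a balanced triple. We have just done so for $\hat x=0$.

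For $\hat x\ne0$, take $w$ from Lemma 4.2, and put $t=\Omega_w(\hat x)$ and $t'=(1-\kappa^2)t$. Given $\beta\in[\hat\beta,3]$, choose $\beta'\in\mathcal G\cap[\beta+\kappa,\beta+2\kappa]$. Shrinking $x$ to $(1-\kappa^2)x$ and using $\|Cx^\star\|\le1$ gives
$$(1-\kappa^2)S(t,\beta)-\kappa^2Cx^\star\subset S(t',\beta').$$
Hence $h(t',\beta')\ge(1-\kappa^2)h(t,\beta)$.

By Lemma 4.2, the point supplied by Lemma 4.1(b) at $(t',\beta')$ has residual strictly above $r(\hat x)\ge0$. The positive part in (b) may therefore be dropped, and
$$(1-\kappa^2)\frac{h(t,\beta)}{\sqrt n}\le\alpha(\beta')-r(\hat x)+26\tau(\beta')\le\alpha(\beta)-r(\hat x)+84\tau(\beta).$$
The right side is at most $9$, so $\kappa^2h(t,\beta)/\sqrt n\le10\kappa^2\le50\tau(\beta)$. Thus
$$F_n(t,\beta)\ge r(\hat x)-134\tau(\beta).$$
Lemma 4.1(a) gives $r(\hat x)\ge F_n(t,\hat\beta)_+-26\tau(\hat\beta)$. Together, these two bounds prove (12). ∎

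#### 4.3.3 Attaining the Bound with OWL

*Proof (Theorem 4.1(ii)).* Fix a balanced triple $(w,t,\beta^\star)$, and omit $t$ from the arguments of $F_m$. With $\omega=\sqrt{n/m}$,
$$F_m=\omega F_n+(1-\omega)\alpha.\tag{13}$$
Put $\varepsilon_m=F_m(\beta^\star)+160\tau(\beta^\star)$. This is non-negative by (12) and (13).

On the event of Lemma 4.1, there is $x_0$ with $\Omega_w(x_0)\le t$, $e(x_0)\le\beta^\star$ and $r(x_0)\le\varepsilon_m$. So (2) is feasible for $\varepsilon\in[\varepsilon_m,\varepsilon_m+\kappa^2]$. If $\tilde x$ is a solution, the whole segment $[x_0,\tilde x]$ satisfies $\Omega_w\le t$ and $r\le\varepsilon$.

Suppose $e(\tilde x)\ge\beta$ for some $\beta\in\mathcal G\cap(\beta^\star,3]$. Some point of the segment then has error exactly $\beta$, and Lemma 4.1(a) gives
$$F_m(\beta)-F_m(\beta^\star)\le191\,\tau(\beta).\tag{14}$$

*Case $m=n$.* Let $\bar\beta=(\beta+\beta^\star)/2$. Convexity gives $\frac12S(t,\beta)+\frac12S(t,\beta^\star)\subset S(t,\bar\beta)$, so $h(t,\beta)+h(t,\beta^\star)\le2h(t,\bar\beta)$. Also $\alpha''=\sigma^2/\alpha^3$. Using (12) at $\bar\beta$, and (14),
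$$\frac{\sigma^2(\beta-\beta^\star)^2}{4\alpha(\beta)^3}\le F_n(\beta)+F_n(\beta^\star)-2F_n(\bar\beta)\le511\,\tau(\beta).$$
Hence $(\beta-\beta^\star)^2\le K\kappa\beta/\sigma^2$, which implies
$$\beta\le\beta^\star+K\big(\sqrt{\kappa\beta^\star}/\sigma+\kappa/\sigma^2\big).$$

*Case $m>n$.* By (12), (13) and (14),
$$(1-\omega)\big(\alpha(\beta)-\alpha(\beta^\star)\big)\le351\,\tau(\beta).$$
We have $1-\omega\ge(m-n)/(4n)$ and $\alpha(\beta)-\alpha(\beta^\star)\ge(\beta-\beta^\star)\beta/(2\alpha(\beta))$. Hence
$$\beta\le\beta^\star+K\kappa\,n/(m-n).$$

In either case, let $\beta_{\max}$ be the non-random bound obtained for $\beta$. If $\beta_{\max}<3$, the value $\beta=3$ is excluded. Considering the largest grid point not exceeding $e(\tilde x)$ then gives $e(\tilde x)\le\beta_{\max}+\kappa$, as required.

If $\beta_{\max}\ge3$, redefine $\varepsilon_m=2$. On the event $r(0)\le2$ the only solution is $0$, whose error is at most $1\le\beta_{\max}$. ∎

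## 5 Conclusion

We have shown that restricting symmetric convex regularization to OWL norms loses only a vanishing amount of prediction accuracy, however the variables are correlated. For fixed designs we determined the exact worst-case order of that loss. For Gaussian designs with any covariance, we showed that suitable weights can be found by validation over a list that depends only on the dimension and the desired accuracy.

Three questions remain open. We do not know whether the out-of-sample remainder in Theorem 1.3 is optimal. We do not know whether the search can be made polynomial in $1/\kappa$ as well as in $p$. Finally, our proofs use the squared loss, and the absolute and logistic losses would need further arguments.
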